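\documentclass[11pt]{article}
\usepackage{fullpage,microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\disp}{\operatorname{disp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xout}{x_{\mathrm{out}}}

\title{\textbf{How Inexact Can a Stochastic Proximal Step Be?\\ Tolerance Thresholds under Smoothness and Similarity}}
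\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tovmasyan, Malinovsky, Condat and Richt\'arik analyzed an inexact stochastic proximal point method in which the squared residual of each subproblem is at most $c<1$ times the squared length of the exact proximal step. We ask how far the tolerance $c$ can be raised by any algorithm that sees only the answers of a worst-case inner solver and makes a dimension-independent number of calls. Consider convex differentiable losses with a $\mu$-strongly convex mean, star similarity constant $\delta>0$, and gradient variance at most $\sigma^2$ at the solution. If $\sigma>0$, arbitrary accuracy is attainable if and only if $c\le1$, and the optimal mean squared error is asymptotic to $(\sqrt c-1)^2\sigma^2/\mu^2$ as $c\downarrow1$. If $\sigma=0$, the critical value of $\sqrt c$ is exactly $1+\mu/\sqrt{\mu^2+\delta^2}$ in the limit of small stepsizes, and at most $1+\mu/\delta$ for unrestricted stepsizes. A one-line change of the update reaches the small-stepsize threshold and removes the factors $1/(1-c)$ from the known bounds under similarity. For convex $L$-smooth interpolation problems and stepsizes at least $\gamma$, the critical value of $\sqrt c$ is exactly $1+1/(\gamma L)$.
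\end{abstract}

\tableofcontents

\section{Introduction}

We consider the \textbf{stochastic optimization} problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\big\{f(x):=\E_{\xi\sim\mathcal D}[f_\xi(x)]\big\}
\end{equation}
with convex differentiable losses $f_\xi$. The \textbf{stochastic proximal point method (SPPM)} draws a sample $\xi$ and moves from $x$ to
\[
\prox_{\gamma f_\xi}(x):=\operatorname*{argmin}_{z\in\R^d}\Big\{f_\xi(z)+\frac1{2\gamma}\|z-x\|^2\Big\}.
\]
This point rarely has a closed form, so an inner solver supplies an \textbf{inexact} solution $\hat x$.

Tovmasyan et al.\ \cite{TMCR} study the method SPPM-inexact, which moves from $x$ to $x-\gamma\nabla f_\xi(\hat x)$. They treat two settings: generalized \textbf{smoothness} with interpolation, and \textbf{expected similarity} without smoothness. In both, their Assumption 2.9 and their condition on the number of inner iterations combine into the requirement
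\begin{equation}\label{eq:tol}
\|\hat x+\gamma\nabla f_\xi(\hat x)-x\|^2\le c\,\|x-\prox_{\gamma f_\xi}(x)\|^2
\end{equation}
with $c<1$. We call $c$ the \textbf{tolerance}. The left side of \eqref{eq:tol} is $\gamma^2$ times the squared gradient norm of the subproblem. The right side involves the distance from $x$ to the subproblem's solution, as do the usual guarantees for a first-order solver started at $x$.

The bounds of \cite{TMCR} become vacuous as $c\to1$. This could be a limitation of the proofs, of the method, or of the information that an inexact step provides. We show that the answer depends on the noise, the similarity and the smoothness. Table~\ref{tab:results} gives an overview.

The paper makes four \textbf{contributions}. The first three concern problems with a $\mu$-strongly convex mean, star similarity constant $\delta>0$, and variance at most $\sigma^2$ at the solution. All impossibility statements concern algorithms that see only the answers of a worst-case solver satisfying \eqref{eq:tol} and whose number of calls is independent of the dimension.
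\begin{itemize}
\item {\bf A method for tolerances up to and beyond one.} We introduce SPPM-mix (Section~\ref{sec:mix}). For every $c\le1$, including $c=1$, it recovers the complexity that \cite{TMCR} obtain for \emph{exact} SPPM, up to absolute constants.

\item {\bf With noise, $c=1$ is the limit for every algorithm.} If $\sigma>0$ and $c>1$, no algorithm can guarantee a mean squared error below $(\sqrt c-1)^2\sigma^2/(\sqrt c\,\mu^2)$, whatever its stepsizes. SPPM-mix matches this floor with the exact leading constant as $c\downarrow1$.

\item {\bf Under interpolation, similarity moves the limit.} For small stepsizes, the critical value of $\sqrt c$ is $1+\mu/\sqrt{\mu^2+\delta^2}$. Below it, SPPM-mix converges linearly if $\sigma=0$, and if $\sigma>0$ its error floor is within a factor of two of the best small-stepsize floor. Above it, the worst-case distance to the solution stays proportional to the initial distance.

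\item {\bf The threshold under smoothness.} For convex $L$-smooth interpolation problems, SPPM-inexact converges whenever $\sqrt c<1+1/(\gamma L)$. Above this value, no algorithm with stepsizes at least $\gamma$ solves all such problems.
\end{itemize}

\begin{table}[t]
\centering
\caption{Ranges of $\sqrt c$ in which arbitrary accuracy is or is not attainable, in the model of Section~\ref{sec:model}. Here $\omega=\mu/\sqrt{\mu^2+\delta^2}$, and the similarity rows assume a $\mu$-strongly convex mean. The results of \cite{TMCR} require $\sqrt c<1$ in every row.}\label{tab:results}
\medskip
\begin{tabular}{llll}
\toprule
Setting & Stepsizes & Attainable & Not attainable\\
\midrule
$L$-smooth, interpolation & at least $\gamma$ & $<1+1/(\gamma L)$ & $>1+1/(\gamma L)$\\
Similarity, $\sigma>0$ & unrestricted & $\le1$ & $>1$\\
Similarity, $\sigma=0$ & at most $\bar\gamma$, $\bar\gamma\downarrow0$ & $<1+\omega$ & $>1+\omega$\\
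Similarity, $\sigma=0$ & unrestricted & $<\max\{1+\omega,\mu/\delta\}$ & $>1+\mu/\delta$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

Our assumptions are taken from \cite{TMCR}. The first one is in force throughout.

\begin{assumption}[Convexity and differentiability]\label{as:convex}
Almost every $f_\xi:\R^d\to\R$ is convex and differentiable, $f$ is finite, and $\nabla f=\E[\nabla f_\xi]$.
\end{assumption}

\begin{assumption}[Strong convexity of $f$]\label{as:strong}
The mean $f$ is $\mu$-strongly convex with $\mu>0$. Its minimizer is denoted by $x_*$.
\end{assumption}

The next assumption is used only in Section~\ref{sec:smooth}. Its smoothness part is the $\phi$-smoothness of \cite{TMCR} with a constant function $\phi$.

\begin{assumption}[Smoothness and interpolation]\label{as:smooth}
There is a point $x_*$ such that, for almost every $\xi$, the gradient $\nabla f_\xi$ is $L$-Lipschitz and vanishes at $x_*$.
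\end{assumption}

In Section~\ref{sec:similar} we replace it by two conditions on the noise.

\begin{assumption}[Star similarity]\label{as:sim}
For some $\delta>0$,
\[
\E\|\nabla f_\xi(x)-\nabla f(x)-\nabla f_\xi(x_*)\|^2\le\delta^2\|x-x_*\|^2\qquad\forall x\in\R^d.
\]
\end{assumption}

\begin{assumption}[Bounded variance at the optimum]\label{as:var}
For some $\sigma\ge0$, we have $\E\|\nabla f_\xi(x_*)\|^2\le\sigma^2$.
\end{assumption}

The case $\sigma=0$ is interpolation. We use the abbreviations
\begin{equation}\label{eq:notation}
\tau:=\max\{\sqrt c-1,0\},\qquad \omega:=\frac{\mu}{\sqrt{\mu^2+\delta^2}},
\end{equation}
and write $\Var(X):=\E\|X-\E X\|^2$ for a random vector $X$.

\subsection{The Inexact Proximal Oracle}\label{sec:model}

\begin{definition}[Oracle with tolerance $c$]
Given a query $(x,\gamma)\in\R^d\times(0,\infty)$, the oracle draws a fresh sample $\xi\sim\mathcal D$. It returns $\hat x$, $\nabla f_\xi(\hat x)$ and $f_\xi(\hat x)$ for some point $\hat x$ satisfying \eqref{eq:tol}. The point may be any measurable function of the query, the sample and the past. We call an answer that satisfies \eqref{eq:tol} \emph{admissible}.
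\end{definition}

A \emph{$K$-call algorithm} receives a starting point $x_0$, makes $K$ queries, and outputs a point $\xout$. It may be randomized and may choose its query points and stepsizes adaptively. It knows $c$, the dimension, the constants in the assumptions under consideration, and a bound on $\|x_0-x_*\|$. No linear-span restriction is imposed, so momentum, minibatching and averaging are all allowed.

Our upper bounds, like those of \cite{TMCR}, hold for every oracle with tolerance $c$. Our lower bounds construct one such oracle, and so describe what can be deduced from \eqref{eq:tol}. A particular inner solver may give more useful answers.

\section{Related work}

Inexact proximal steps go back to Rockafellar \cite{Rock}, whose criteria require summable errors. Solodov and Svaiter \cite{SS} showed that an extragradient correction permits a fixed relative error below one, measured against $\|x-\hat x\|$. SPPM-inexact uses this correction. Criteria that compare the subproblem gradient with the exact step, as in \eqref{eq:tol}, appear in \cite{Kov,SKR}. Barr\'e, Taylor and Bach \cite{BTB} survey inexactness criteria and compute tight worst-case bounds for given deterministic methods.

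The stability of SPPM was studied in \cite{RB,AD}. Khaled and Jin \cite{KJ} analyze proximal methods under second-order similarity, and Assumption~\ref{as:sim} is due to Sadiev, Condat and Richt\'arik \cite{SCR}. Li and Richt\'arik \cite{LR} consider smooth interpolation problems under the criterion $\|\hat x-p\|^2\le\varepsilon\|x-p\|^2$, where $p$ is the exact prox. They prove linear convergence of an extrapolated federated method for $\varepsilon<\mu/(4L)$. The results closest to ours are Theorems 5.4, 6.4 and D.2 of \cite{TMCR}. We know of no earlier guarantee under similarity for $c\ge1$, and of no earlier lower bound for all algorithms under \eqref{eq:tol}.

Garber \cite{Garber} proves that a different, weak proximal oracle rules out acceleration, although it still permits convergence. Relative errors and error floors for \emph{gradient} oracles are studied in \cite{dKGT,AS}. Our oracle returns exact gradients, and its only freedom is the choice of the point at which they are evaluated.

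We borrow three proof ideas. Viewing a proximal step as a gradient step on the Moreau envelope is standard; see \cite{RB,LAR}. Applying star similarity at the conditional mean of the prox comes from \cite{TMCR}. Hiding a random direction in high dimension is a classical lower-bound technique \cite{NY,WS}.

\section{SPPM-mix: An Update for Large Tolerances}\label{sec:mix}

An answer of the oracle gives two estimates of the exact step $x-\prox_{\gamma f_\xi}(x)$, namely $\gamma\nabla f_\xi(\hat x)$ and $x-\hat x$. SPPM-inexact uses only the first. When $c>1$ and $f_\xi$ is steep, the oracle can return a minimizer of $f_\xi$, and then the first estimate is zero while the second is informative. However, the second estimate can be biased. Algorithm~\ref{alg:mix} combines the two.

\begin{algorithm}[t]
\caption{SPPM-mix}\label{alg:mix}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} stepsize $\gamma>0$, weight $\beta\in(0,1)$, damping $\lambda\in(0,1)$, point $x_0\in\R^d$
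\FOR{$k=0,1,\ldots$}
\STATE Query $(x_k,\gamma)$ and receive $\hat x_k$ and $\nabla f_{\xi_k}(\hat x_k)$
\STATE $x_{k+1}:=x_k-\dfrac{\lambda}{1+\beta}\big(\gamma\nabla f_{\xi_k}(\hat x_k)+\beta(x_k-\hat x_k)\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Formally, SPPM-inexact is the case $\beta=0$, $\lambda=1$. Set
\begin{equation}\label{eq:qB}
q:=\frac{c}{(1+\beta)^2},\qquad B:=\frac{\beta}{\sqrt{1-\beta^2}}.
\end{equation}
The following lemma describes the search direction $v$ of SPPM-mix.

\begin{lemma}\label{lem:key}
Let $\hat x$ satisfy \eqref{eq:tol}, let $p=\prox_{\gamma f_\xi}(x)$, and define
\[
h:=\frac{x-p}{\gamma},\qquad v:=\frac{\gamma\nabla f_\xi(\hat x)+\beta(x-\hat x)}{(1+\beta)\gamma},\qquad b:=\frac{\beta(\hat x-p)}{(1+\beta)\gamma}.
\]
Then there is $\alpha\ge0$ such that
\begin{gather}
\|v-h\|^2+\frac{\|b\|^2}{B^2}+2\alpha\le q\|h\|^2,\label{eq:key1}\\
f_\xi(z)\ge f_\xi(p)+\ip{v+b}{z-p}-\gamma\alpha\qquad\forall z\in\R^d.\label{eq:key2}
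\end{gather}
\end{lemma}

If $\beta>\tau$, then $q<1$, and $v$ estimates $h$ with relative error below one. By \eqref{eq:key2}, $v$ is also an approximate subgradient up to the bias $b$. Inequality \eqref{eq:key1} bounds all three errors together, which leads to the sharp constants below.

\section{Tolerance Thresholds under Smoothness}\label{sec:smooth}

We begin with the simpler setting, where the original method already reaches the threshold. Let
\[
\ell:=\frac{\gamma L}{1+\gamma L},
\]
so that $c\ell^2<1$ is equivalent to $\sqrt c<1+1/(\gamma L)$.

\begin{theorem}\label{thm:smooth-up}
Let Assumptions \ref{as:convex} (Convexity) and \ref{as:smooth} (Smoothness and interpolation) hold, and let $c\ell^2<1$. Then SPPM-inexact with stepsize $\gamma$ satisfies, for every $k\ge1$,
\[
\frac1k\sum_{j=0}^{k-1}\E[f(x_j)-f(x_*)]\le\frac{L+1/\gamma}{2(1-c\ell^2)k}\|x_0-x_*\|^2.
\]
Under Assumption \ref{as:strong} (Strong convexity) it also satisfies
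\[
\E\|x_k-x_*\|^2\le\Big(1-\frac{(1-c\ell^2)\mu}{L+1/\gamma}\Big)^k\|x_0-x_*\|^2.
\]
\end{theorem}

Two quadratics show that this range cannot be enlarged, except possibly by its endpoint.

\begin{theorem}\label{thm:smooth-low}
Let $L,\gamma,R>0$ and $c\ell^2>1$, and put $\varepsilon^2:=\frac12\big(1-\frac1{c\ell^2}\big)$. Let $m\ge2$, and consider a $K$-call algorithm on $\R^{m+1}$ whose stepsizes are at least $\gamma$. There are an oracle with tolerance $c$ and a problem made of two equally likely quadratics, satisfying Assumptions \ref{as:convex}, \ref{as:strong} and \ref{as:smooth} with $\mu=2L\varepsilon^2/3$ and $\|x_0-x_*\|=R$, such that
\[
\Pr\big(\|\xout-x_*\|^2\ge R^2/2\big)\ge1-(2K+2)e^{-m\varepsilon^2/2}.
\]
\end{theorem}

Since $\ell\to1$ as $\gamma L\to\infty$, Theorem 5.4 of \cite{TMCR} cannot be extended to any $c>1$ uniformly in $\phi$, even by another algorithm with the same stepsize.

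\section{Tolerance Thresholds under Expected Similarity}\label{sec:similar}

No smoothness is assumed in this section. We write $\mathcal P(\mu,\delta,\sigma)$ for the class of problems satisfying Assumptions \ref{as:convex} (Convexity), \ref{as:strong} (Strong convexity), \ref{as:sim} (Star similarity) and \ref{as:var} (Bounded variance). We first give the guarantee for SPPM-mix.

\begin{theorem}\label{thm:up}
Consider SPPM-mix with $\beta>\tau$ on a problem in $\mathcal P(\mu,\delta,\sigma)$. With $q$ and $B$ from \eqref{eq:qB}, define
\[
\Gamma:=\frac\gamma\lambda+\frac{B^2}\mu,\qquad
\vartheta:=\Big(\frac{B^2}{(1-\lambda)^2\mu^2}+\frac{(2+B^2)\gamma}{\lambda(1-\lambda)\mu}\Big)^{1/2}.
\]
Suppose that $\vartheta\delta<1$, and set
\[
\nu:=(1-\lambda)(1-\vartheta\delta)\mu,\qquad \bar R:=\frac{\vartheta\sigma}{1-\vartheta\delta},\qquad A:=1+\frac{\Gamma\mu}{1-q}.
\]
Then, for every $k\ge1$,
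\begin{align}
\E\|x_k-x_*\|^2&\le\frac\Gamma\gamma\Big(1-\frac{\lambda\gamma\nu}A\Big)^k\|x_0-x_*\|^2+A\bar R^2+\Gamma\gamma\sigma^2,\label{eq:last}\\
\frac1k\sum_{j=0}^{k-1}\E\|x_j-x_*\|^2&\le\Big(1+\frac{\gamma\mu}{1-q}\Big)\Big(\bar R^2+\frac{\Gamma\,(\|x_0-x_*\|^2+\gamma^2\sigma^2)}{\lambda\gamma^2\nu k}\Big).\label{eq:avg}
\end{align}
If $\tau<\omega$, there are $\beta$ and $\lambda$ for which the hypotheses hold for all sufficiently small $\gamma$.
\end{theorem}

In particular, under interpolation the convergence is linear throughout the range $\sqrt c<1+\omega$. A simple choice of parameters gives explicit rates.

\begin{corollary}\label{cor:rate}
Take $\lambda=1/2$ and $\beta=2\tau+\sqrt{\gamma\mu}$, and suppose that $\beta\le\min\{1/2,\mu/(8\delta)\}$. On $\mathcal P(\mu,\delta,\sigma)$, SPPM-mix satisfies
\[
\E\|x_k-x_*\|^2\le\frac{4\beta^2}{\gamma\mu}\Big(1-\frac{\gamma\mu}{48}\Big)^k\|x_0-x_*\|^2+\frac{385\beta^2\sigma^2}{\mu^2}.
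\]
For every $c\le1$ and $\gamma\le\min\{1/(4\mu),\mu/(64\delta^2)\}$, this reads
\[
\E\|x_k-x_*\|^2\le4\Big(1-\frac{\gamma\mu}{48}\Big)^k\|x_0-x_*\|^2+\frac{385\gamma\sigma^2}{\mu}.
\]
\end{corollary}

By comparison, Theorem 6.4 of \cite{TMCR} requires $\gamma\le(1-c)\mu/(4\delta^2)$, and its neighborhood term is at least $8\gamma\sigma^2/((1-c)\mu)$. The corollary removes both losses. We have not optimized its absolute constants.

When the losses interpolate and are very similar, large stepsizes allow a further increase in the tolerance.

\begin{theorem}\label{thm:large}
Let $\sqrt c<\mu/\delta$. There are $\gamma>0$ and $\lambda,\varrho\in(0,1)$, depending only on $\mu,\delta,c$, with the following property. On $\mathcal P(\mu,\delta,0)$, the iteration $x_{k+1}=(1-\lambda)x_k+\lambda\hat x_k$ with stepsize $\gamma$ satisfies $\E\|x_k-x_*\|^2\le\varrho^k\|x_0-x_*\|^2$.
\end{theorem}

We now state the main lower bound.

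\begin{theorem}\label{thm:low}
Let $\mu,\delta,R>0$, $\sigma\ge0$ and $c>1$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\mu R<\tau\sigma$;
\item[(b)] $\mu<\tau\delta$;
\item[(c)] $\mu R<\tau\sqrt{\mu^2R^2+(\sigma+\delta R)^2}$.
\end{enumerate}
Then there are $\bar\gamma\in(0,\infty]$, $\varepsilon>0$ and $m_0$, depending only on $\mu,\delta,\sigma,c,R$, with the following property. For every $m\ge m_0$ and every $K$-call algorithm on $\R^{2m+1}$ with stepsizes at most $\bar\gamma$, there are a problem in $\mathcal P(\mu,\delta,\sigma)$ with $\|x_0-x_*\|=R$ and an oracle with tolerance $c$ such that
\[
\Pr\Big(\|\xout-x_*\|^2\ge\frac{R^2}{\sqrt c}\Big)\ge1-(4K+3)e^{-m\varepsilon^2/2}.
\]
In cases (a) and (b), $\bar\gamma=\infty$. In case (c) with $\sigma=0$, $\bar\gamma$ does not depend on $R$.
\end{theorem}

The obstruction thus persists for a number of calls exponential in the dimension. The hard problem is a narrow valley that leads from $x_0$ to $x_*$ in a partly hidden direction. At certain points of the valley, the slope across it cancels the hidden component of the slope along it. These points reveal nothing about the hidden direction, and the oracle answers with one of them. A query far from the valley has a long exact step, which makes this answer admissible. A query near the valley has an exact step lengthened by the noise, with the same effect.

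To combine the bounds, let $\cE_{K,R,d}(\bar\gamma)$ be the minimax value of $\E\|\xout-x_*\|^2$. The infimum is over $K$-call algorithms on $\R^d$ with stepsizes at most $\bar\gamma$. The supremum is over problems in $\mathcal P(\mu,\delta,\sigma)$ with $\|x_0-x_*\|\le R$ and oracles with tolerance $c$. The \textbf{error floor} is
\[
\cE(\bar\gamma):=\sup_{R>0}\ \inf_{K}\ \sup_{d}\ \cE_{K,R,d}(\bar\gamma).
\]
It is the best accuracy reachable from every initial distance with a dimension-independent number of calls. It is nonincreasing in $\bar\gamma$, so the limit $\cE(0^+)$ exists.

\begin{theorem}\label{thm:floor}
For $\tau<\omega$, define
\[
R_c:=\frac{\tau\sigma}{\mu\sqrt{1-\tau^2}-\tau\delta}.
\]
\begin{enumerate}
\item[(i)] For every $c$ and every $\bar\gamma\in(0,\infty]$, we have $\cE(\bar\gamma)\ge\dfrac{\tau^2\sigma^2}{(1+\tau)\mu^2}$.
\item[(ii)] If $\tau<\omega$, then $\cE(\bar\gamma)\le R_c^2$ for every $\bar\gamma\in(0,\infty]$, and $\cE(0^+)\ge R_c^2/(1+\tau)$.
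\item[(iii)] If $\tau>\omega$, then $\cE(\bar\gamma)=\infty$ for all sufficiently small $\bar\gamma$. If $\tau>\mu/\delta$, then $\cE(\infty)=\infty$.
\item[(iv)] If $\sigma=0$ and $\sqrt c<\mu/\delta$, then $\cE(\infty)=0$.
\end{enumerate}
In particular, for $\sigma>0$ and every $\bar\gamma\in(0,\infty]$, the floor vanishes if and only if $c\le1$, and $\cE(\bar\gamma)\sim(\sqrt c-1)^2\sigma^2/\mu^2$ as $c\downarrow1$.
\end{theorem}

The radius $R_c$ is the value of $R$ that gives equality in condition (c), which suggests an interpretation. At distance $R$, the mean gradient can have norm $\mu R$ while the stochastic gradient has root mean square norm $\sqrt{\mu^2R^2+(\sigma+\delta R)^2}$. Condition (c) says that a relative bias of size $\tau$ could cancel the mean. For small stepsizes, a relative proximal error $\sqrt c$ therefore acts like a relative gradient error $\sqrt c-1$. As $\delta/\mu$ decreases from $\infty$ to $0$, the critical tolerance $(1+\omega)^2$ increases from $1$ to $4$.

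\section{Conclusion}

Under similarity with noise, the condition $c<1$ of \cite{TMCR} extends to $c\le1$ with bounds uniform in $c$. It extends no further against a worst-case inner solver if arbitrary accuracy is required with a dimension-independent number of calls. Under interpolation, smoothness and similarity each allow a larger tolerance, and we have found the critical values for stepsizes bounded below and for small stepsizes, respectively.

Three questions remain open. For unrestricted stepsizes under similarity and interpolation, we have only located the critical value of $\sqrt c$ between $\max\{1+\omega,\mu/\delta\}$ and $1+\mu/\delta$. The two bounds on $\cE(0^+)$ differ by the factor $1+\tau<2$. Finally, we have not determined what happens exactly at the two interpolation thresholds.

\newpage
\appendix
{\noindent\huge\textbf{Appendix}}

\section{Fundamental Lemmas}

We use the following standard facts \cite{BC}. The prox of a proper closed convex function is firmly nonexpansive. The Moreau envelope
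\[
M_\xi(x):=\min_z\Big\{f_\xi(z)+\frac1{2\gamma}\|z-x\|^2\Big\}
\]
is convex and $1/\gamma$-smooth. With $p=\prox_{\gamma f_\xi}(x)$, its gradient is $\nabla M_\xi(x)=(x-p)/\gamma=\nabla f_\xi(p)$. If $f_\xi$ is $L$-smooth, then $M_\xi$ is $L/(1+\gamma L)$-smooth. Finally, every convex $L'$-smooth function $M$ satisfies
\begin{equation}\label{eq:coco}
M(y)\ge M(x)+\ip{\nabla M(x)}{y-x}+\frac1{2L'}\|\nabla M(y)-\nabla M(x)\|^2\qquad\forall x,y.
\end{equation}

On $\mathcal P(\mu,\delta,\sigma)$, Minkowski's inequality gives, for every deterministic $y$,
\begin{equation}\label{eq:noise}
\Var(\nabla f_\xi(y))\le(\sigma+\delta\|y-x_*\|)^2.
\end{equation}
Moreover, $\|\nabla M_\xi(x)\|\le\|\nabla f_\xi(x_*)\|+\|x-x_*\|/\gamma$. Together with \eqref{eq:key1}, this shows by induction that the iterates and search directions of SPPM-mix are square integrable.

\begin{lemma}\label{lem:var}
Consider a problem in $\mathcal P(\mu,\delta,\sigma)$ and fix $x$. Let $p=\prox_{\gamma f_\xi}(x)$, $h=(x-p)/\gamma$, $\bar p=\E p$ and $S=\sigma+\delta\|\bar p-x_*\|$. Then
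\[
\Var(h)\le S^2,\qquad \E f_\xi(p)\ge f(\bar p)-\gamma S^2.
\]
\end{lemma}

\begin{proof}
Let $V=\Var(h)$. The vector $p-\bar p=-\gamma(h-\E h)$ is centered, so \eqref{eq:noise} gives
\[
\E\ip{\nabla f_\xi(\bar p)}{p-\bar p}\ge-\gamma S\sqrt V.
\]
By monotonicity of $\nabla f_\xi$, the left side is at most $\E\ip h{p-\bar p}=-\gamma V$. Hence $V\le S^2$. By convexity, the left side is also at most $\E f_\xi(p)-f(\bar p)$, which gives the second claim.
\end{proof}

\begin{lemma}\label{lem:cap}
Let $m\ge2$ and $\varepsilon\in(0,1)$. Let $u$ be uniform on the unit sphere of $\R^m$ and independent of the random vector $w$. Then
\[
\Pr\big(|\ip uw|>\varepsilon\|w\|\big)\le2e^{-m\varepsilon^2/2}.
\]
Whenever $|\ip uw|\le\varepsilon\|w\|$, we have $\|w-au\|^2\ge(1-\varepsilon^2)a^2$ for all $a\ge0$.
\end{lemma}

\begin{proof}
For a fixed unit vector $w$, the cap $\{u:\ip uw\ge\varepsilon\}$ has measure at most $e^{-m\varepsilon^2/2}$ \cite[Lemma 2.2]{Ball}. Conditioning on $w$ gives the first claim. For the second, minimize $\|w\|^2-2a\varepsilon\|w\|+a^2$ over $\|w\|$.
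\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}

Let $g=\nabla f_\xi(\hat x)$, $a=g-h$ and $e=(\hat x-p)/\gamma$. Since $h=\nabla f_\xi(p)$, monotonicity and \eqref{eq:tol} give
\begin{equation}\label{eq:ae}
\ip ae\ge0,\qquad\|a+e\|^2\le c\|h\|^2.
\end{equation}
Put $\alpha=\ip ae/(1+\beta)$. We have $v-h=(a-\beta e)/(1+\beta)$ and $b=\beta e/(1+\beta)$. Dividing the identity
\[
\|a-\beta e\|^2+(1-\beta^2)\|e\|^2+2(1+\beta)\ip ae=\|a+e\|^2
\]
by $(1+\beta)^2$ proves \eqref{eq:key1}.

Convexity at $\hat x$ and then at $p$ yields
\[
f_\xi(z)\ge f_\xi(p)+\ip h{\hat x-p}+\ip g{z-\hat x}=f_\xi(p)+\ip g{z-p}-\gamma\ip ae.
\]
We also have $f_\xi(z)\ge f_\xi(p)+\ip h{z-p}$. Average these two inequalities with weights $1/(1+\beta)$ and $\beta/(1+\beta)$. Since $(g+\beta h)/(1+\beta)=v+b$, the result is \eqref{eq:key2}.\qed

\section{Proof of Theorems \ref{thm:smooth-up} and \ref{thm:smooth-low}}

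\subsection{Proof of Theorem \ref{thm:smooth-up}}

Fix an iteration and write $x=x_k$, $M=M_{\xi_k}$, $g=\nabla f_{\xi_k}(\hat x_k)$ and $x'=\hat x_k+\gamma g$. Let $h=\nabla M(x)$, $L'=\ell/\gamma$ and $\Delta=M(x)-M(x_*)$. The function $M$ is $L'$-smooth, and $g=\nabla M(x')$. By interpolation, $\nabla M(x_*)=0$ and $M(x_*)=f_{\xi_k}(x_*)$. From \eqref{eq:coco} and \eqref{eq:tol},
\[
\|h\|^2\le2L'\Delta,\qquad\|x'-x\|^2\le c\gamma^2\|h\|^2\le2c\gamma^2L'\Delta.
\]
Two more applications of \eqref{eq:coco} give
\begin{align*}
M(x_*)&\ge M(x')+\ip g{x_*-x'}+\frac{\|g\|^2}{2L'},\\
M(x')&\ge M(x)+\ip h{x'-x}+\frac{\|g-h\|^2}{2L'}.
\end{align*}
Adding them, and using Young's inequality and $1/L'\ge\gamma$, we obtain
\begin{align*}
\ip g{x-x_*}&\ge\Delta+\frac{\|g\|^2}{2L'}+\frac{\|g-h\|^2}{2L'}-\ip{g-h}{x'-x}\\
&\ge\Delta+\frac\gamma2\|g\|^2-\frac{L'}2\|x'-x\|^2\ \ge\ (1-c\ell^2)\Delta+\frac\gamma2\|g\|^2.
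\end{align*}
Hence $\|x_{k+1}-x_*\|^2\le\|x_k-x_*\|^2-2\gamma(1-c\ell^2)\Delta$.

Smoothness of $f_{\xi_k}$ at $p=x-\gamma h$, together with $M(x)=f_{\xi_k}(p)+\gamma\|h\|^2/2$, gives
\[
f_{\xi_k}(x)\le M(x)+\frac{\gamma(1+\gamma L)}2\|h\|^2\le M(x)+\gamma L\Delta.
\]
Thus $f_{\xi_k}(x)-f_{\xi_k}(x_*)\le(1+\gamma L)\Delta$. Taking expectations,
\[
\E\|x_{k+1}-x_*\|^2\le\E\|x_k-x_*\|^2-\frac{2(1-c\ell^2)}{L+1/\gamma}\E[f(x_k)-f(x_*)].
\]
Summation proves the first claim. The inequality $f(x_k)-f(x_*)\ge\frac\mu2\|x_k-x_*\|^2$ proves the second.\qed

\subsection{Proof of Theorem \ref{thm:smooth-low}}

Translate so that $x_0=0$, and write $x=(w,z)\in\R^m\times\R$. For a unit vector $u\in\R^m$, set $x_*=(Ru,0)$. For $\xi=\pm1$, let $C_\xi$ be the line through $x_*$ and $y_\xi=(0,\xi\varepsilon R)$. Its direction is $t_\xi=(u,-\xi\varepsilon)/\sqrt{1+\varepsilon^2}$. Define
\[
f_\xi(x)=\frac L2\dist^2(x,C_\xi).
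\]
Both functions are convex and $L$-smooth, and both are minimized at $x_*$. The Hessian of their mean is $L\big(I-\frac12\sum_\xi t_\xi t_\xi^\top\big)$. Its smallest eigenvalue is $L\varepsilon^2/(1+\varepsilon^2)\ge2L\varepsilon^2/3$.

Consider a query $(x,\gamma')$ with $\gamma'\ge\gamma$ and $|\ip uw|\le\varepsilon\|w\|$. Then
\[
|\ip{t_\xi}{x-y_\xi}|\le\varepsilon\|w\|+\varepsilon|z-\xi\varepsilon R|\le\sqrt2\,\varepsilon\|x-y_\xi\|.
\]
The exact step has length $\frac{\gamma'L}{1+\gamma'L}\dist(x,C_\xi)$, so
\[
c\|x-\prox_{\gamma'f_\xi}(x)\|^2\ge c\ell^2(1-2\varepsilon^2)\|x-y_\xi\|^2=\|x-y_\xi\|^2.
\]
The answer $\hat x=y_\xi$, with zero gradient and zero value, is therefore admissible. Our oracle gives this answer whenever it is admissible, and the exact prox otherwise.

Now run the algorithm with the answers $y_\xi$ at every call, admissible or not. This run does not depend on $u$. Apply Lemma~\ref{lem:cap} to its $K$ queries and its output, and average over $u$. For some $u$, all $K+1$ points satisfy $|\ip uw|\le\varepsilon\|w\|$ with probability at least $1-(2K+2)e^{-m\varepsilon^2/2}$. On this event, the run agrees with the true run driven by the same randomness, and $\|\xout-x_*\|^2\ge(1-\varepsilon^2)R^2\ge R^2/2$.\qed

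\section{Proof of the Upper Bounds under Expected Similarity}

In this appendix we translate so that $x_*=0$.

\subsection{Proof of Theorem \ref{thm:up}}

Condition on the past and write $x=x_k$, so that $x_{k+1}=x-\lambda\gamma v$. We use the notation of Lemma~\ref{lem:key}, and a bar denotes a conditional mean. Put
\[
P=\|\bar p\|,\qquad H=\|\bar h\|,\qquad S=\sigma+\delta P.
\]
Note that $x=\bar p+\gamma\bar h$ and $q<1$.

\paragraph{Step 1: progress toward the solution.}
Expanding \eqref{eq:key1} gives
\[
2\ip vh-2\alpha\ge\|v\|^2+(1-q)\|h\|^2+\|b\|^2/B^2.
\]
Since $x=p+\gamma h$, inequality \eqref{eq:key2} then yields, for every $z$,
\begin{equation}\label{eq:sample}
\ip v{x-z}\ge f_\xi(p)-f_\xi(z)-\ip b{p-z}+\frac\gamma2\Big(\|v\|^2+(1-q)\|h\|^2+\frac{\|b\|^2}{B^2}\Big).
\end{equation}
Choose $z=(1-\lambda)\bar p$. Then
\[
x-z=\lambda x+(1-\lambda)\gamma\bar h,\qquad p-z=\lambda\bar p-\gamma(h-\bar h).
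\]
Strong convexity gives $\ip{\nabla f(y)}y\ge\mu\|y\|^2$ for all $y$, and hence
\[
f(\bar p)-f(z)=\int_{1-\lambda}^1\ip{\nabla f(s\bar p)}{\bar p}\,ds\ge\lambda\Big(1-\frac\lambda2\Big)\mu P^2.
\]
By Young's inequality and Lemma~\ref{lem:var},
\[
\E\ip b{p-z}\le\frac\lambda2\Big(\mu P^2+\frac{\|\bar b\|^2}\mu\Big)+\frac\gamma2\Big(\frac{\E\|b\|^2}{B^2}+B^2S^2\Big).
\]
Take expectations in \eqref{eq:sample}. Insert the last two estimates, together with $\E f_\xi(p)\ge f(\bar p)-\gamma S^2$ and $\E\|h\|^2\ge H^2$. After multiplication by $2/\lambda$, we obtain
\begin{multline}\label{eq:I}
2\ip{\bar v}x+2\Big(\frac\gamma\lambda-\gamma\Big)\ip{\bar v}{\bar h}-\frac\gamma\lambda\E\|v\|^2\\
\ge(1-\lambda)\mu P^2-\frac{\|\bar b\|^2}\mu+\frac\gamma\lambda\big((1-q)H^2-(2+B^2)S^2\big).
\end{multline}

\paragraph{Step 2: descent on the Moreau envelope.}
Let $U=\Var(v-h)$. Taking expectations in \eqref{eq:key1} and using Lemma~\ref{lem:var} gives
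\[
\|\bar v-\bar h\|^2+U+\frac{\|\bar b\|^2}{B^2}\le qH^2+S^2.
\]
Young's inequality gives $\Var(v)\le U/\lambda+\Var(h)/(1-\lambda)$, so
\[
\lambda\E\|v\|^2\le\|\bar v\|^2+U+\frac{\lambda S^2}{1-\lambda}.
\]
Combining the two displays,
\begin{equation}\label{eq:II}
2\ip{\bar v}{\bar h}-\lambda\E\|v\|^2\ge\frac{\|\bar b\|^2}{B^2}+(1-q)H^2-\frac{S^2}{1-\lambda}.
\end{equation}
Add $B^2/\mu$ times \eqref{eq:II} to \eqref{eq:I}. The terms in $\bar b$ cancel. Since $\gamma/\lambda+\lambda B^2/\mu\ge\lambda\Gamma$, we get
\begin{equation}\label{eq:III}
2\ip{\bar v}{x+(\Gamma-\gamma)\bar h}-\lambda\Gamma\E\|v\|^2\ge(1-\lambda)\mu(P^2-\vartheta^2S^2)+\Gamma(1-q)H^2.
\end{equation}
We have $\vartheta S=(1-\vartheta\delta)\bar R+\vartheta\delta P$. Convexity of the square therefore gives $P^2-\vartheta^2S^2\ge(1-\vartheta\delta)(P^2-\bar R^2)$. The right side of \eqref{eq:III} is thus at least $\nu(Q(x)-\bar R^2)$, where
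\[
Q(x):=P^2+\frac{\Gamma(1-q)}\nu H^2.
\]

\paragraph{Step 3: the Lyapunov function.}
Define
\[
F(x):=\E[M_\xi(x)-f_\xi(0)],\qquad W(x):=\|x\|^2+2(\Gamma-\gamma)F(x).
\]
Testing $z=0$ in the definition of $M_\xi$ gives $F(x)\le\|x\|^2/(2\gamma)$. Replacing $f_\xi$ by its tangent at $0$ gives
\[
M_\xi(x)-f_\xi(0)\ge\ip{\nabla f_\xi(0)}x-\frac\gamma2\|\nabla f_\xi(0)\|^2,
\]
so $F(x)\ge-\gamma\sigma^2/2$. As $\Gamma\ge\gamma$, it follows that
\begin{equation}\label{eq:W}
\|x\|^2-\Gamma\gamma\sigma^2\le W(x)\le\frac\Gamma\gamma\|x\|^2.
\end{equation}
The function $F$ is convex and $1/\gamma$-smooth, with $\nabla F(x)=\bar h$. Hence $W$ is $2\Gamma/\gamma$-smooth. The descent lemma and Step 2 give
\begin{align}
\E W(x_{k+1})&\le W(x)-2\lambda\gamma\ip{\bar v}{x+(\Gamma-\gamma)\bar h}+\lambda^2\gamma\Gamma\E\|v\|^2\notag\\
&\le W(x)-\lambda\gamma\nu\big(Q(x)-\bar R^2\big).\label{eq:drift}
\end{align}

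\paragraph{Step 4: conclusion.}
We have $\|x\|\le P+\gamma H$ and $F(x)\le F(0)+\ip{\bar h}x\le H\|x\|$. By the Cauchy--Schwarz inequality, $\nu\le\mu$ and $\gamma\le\Gamma$,
\begin{align*}
W(x)&\le\big(\|x\|+(\Gamma-\gamma)H\big)^2\le(P+\Gamma H)^2\le A\,Q(x),\\
\|x\|^2&\le(P+\gamma H)^2\le\Big(1+\frac{\gamma\mu}{1-q}\Big)Q(x).
\end{align*}
The first bound and \eqref{eq:drift} give, in full expectation,
\[
\E W(x_{k+1})\le\Big(1-\frac{\lambda\gamma\nu}A\Big)\E W(x_k)+\lambda\gamma\nu\bar R^2.
\]
The factor lies in $(0,1)$ because $A>\gamma\mu$. Iterating and using \eqref{eq:W} proves \eqref{eq:last}. Summing \eqref{eq:drift} and using the second bound and \eqref{eq:W} proves \eqref{eq:avg}.

Finally, let $\tau<\omega$. Letting $\gamma\downarrow0$, then $\lambda\downarrow0$ and $\beta\downarrow\tau$, we find
\begin{equation}\label{eq:limit}
\vartheta\longrightarrow\frac{\tau}{\mu\sqrt{1-\tau^2}}<\frac1\delta.
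\end{equation}
This proves the last assertion.\qed

\subsection{Proof of Corollary \ref{cor:rate}}

We have $\gamma\mu\le\beta^2\le1/4$ and $B^2\le4\beta^2/3\le1/3$. Therefore
\[
\mu^2\vartheta^2=4B^2+4(2+B^2)\gamma\mu\le16\beta^2.
\]
It follows that $\vartheta\delta\le1/2$, $\nu\ge\mu/4$ and $\bar R\le8\beta\sigma/\mu$. Next,
\[
\Gamma\mu=2\gamma\mu+B^2\le\frac{10}3\beta^2,\qquad 1-q\ge1-\frac{1+\tau}{1+\beta}\ge\frac\beta3,
\]
so $A\le1+10\beta\le6$. Substituting in \eqref{eq:last}, we find $\lambda\gamma\nu/A\ge\gamma\mu/48$ and $\Gamma/\gamma\le4\beta^2/(\gamma\mu)$. The remaining terms satisfy $A\bar R^2\le384\beta^2\sigma^2/\mu^2$ and $\Gamma\gamma\sigma^2\le\beta^2\sigma^2/\mu^2$. For $c\le1$ we have $\beta^2=\gamma\mu$.\qed

\subsection{Proof of Theorem \ref{thm:large}}

Condition on the past and write $x=x_k$, $p=\prox_{\gamma f_\xi}(x)$ and $g=\nabla f_\xi(\hat x)$. The origin is a fixed point of the prox, so $\|p\|^2+\|x-p\|^2\le\|x\|^2$. By \eqref{eq:ae}, both $\|\hat x-p\|$ and $\|\gamma g-(x-p)\|$ are at most $\sqrt c\,\|x-p\|$. Hence
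\[
\|\hat x\|^2\le(1+c)\|x\|^2,\qquad\gamma\|g\|\le(1+\sqrt c)\|x\|.
\]
Let $X=\|\E\hat x\|$ and $Y=\Var(\hat x)^{1/2}$, so that $X^2+Y^2\le(1+c)\|x\|^2$. For $\eta\in(0,1/2)$, put $y=\eta\E\hat x$. Monotonicity, strong convexity and \eqref{eq:noise} give
\[
\frac{2(1+\sqrt c)^2}\gamma\|x\|^2\ge\E\ip g{\hat x-y}\ge\E\ip{\nabla f_\xi(y)}{\hat x-y}\ge\eta(1-\eta)\mu X^2-\eta\delta XY.
\]
Multiply by $2\mu/\eta$. Using $2\mu\delta XY\le\mu^2X^2+\delta^2Y^2$ and the bound on $X^2+Y^2$, we get
\[
\big((1-2\eta)\mu^2+\delta^2\big)X^2\le\Big((1+c)\delta^2+\frac{4\mu(1+\sqrt c)^2}{\eta\gamma}\Big)\|x\|^2.
\]
Since $c\delta^2<\mu^2$, we can take $\eta$ small and then $\gamma$ large so that $X\le\kappa\|x\|$ with a constant $\kappa\in(0,1)$. For $\lambda=(1-\kappa)/(2+2c)$,
\[
\E\|x_{k+1}\|^2\le\big[(1-\lambda(1-\kappa))^2+\lambda^2(1+c)\big]\|x\|^2\le\Big(1-\frac{\lambda(1-\kappa)}2\Big)\|x\|^2.
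\]
Iterating proves the theorem.\qed

\section{Proof of Theorem \ref{thm:low}}

Translate so that $x_0=0$. The conditions (a)--(c) are strict inequalities. We can therefore fix $\mu_0>\mu$ and $\delta_0<\delta$ such that the relevant condition remains true with $(\mu_0,\delta_0)$ in place of $(\mu,\delta)$. We take
\[
\text{(a) }\ \delta_0=0,\ \sigma_0=\sigma;\qquad
\text{(b) }\ \delta_0>0,\ \sigma_0=0;\qquad
\text{(c) }\ \delta_0>0,\ \sigma_0=\sigma.
\]
In case (c) with $\sigma=0$, the condition does not involve $R$, and we choose $\mu_0,\delta_0$ independently of $R$. An angle $\theta\in(0,\pi/2)$ will be chosen in Lemma~\ref{lem:axis}. The letters $C,C',C_1,C_2$ denote constants that depend only on $\mu_0,\delta_0,\theta$.

\subsection{The Hard Problems}

Write $x=(s,w,z)\in\R\times\R^m\times\R^m$ and $y=(s,w)$. The sample $\xi$ is uniform on the unit sphere of $\R^m$. For a hidden unit vector $u\in\R^m$, define the orthonormal vectors
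\[
t=(\sin\theta,\ u\cos\theta),\qquad n=(\cos\theta,\ -u\sin\theta)
\]
in the space of $y$. Define the affine functions of $x$
\[
T=\ip ty,\qquad N=\ip ny,\qquad\zeta=\ip\xi z,\qquad r=\mu_0(T-R)+\delta_0\zeta.
\]
Let $w_\perp=w-\ip uwu$ and $z_\perp=z-\zeta\xi$, so that $\|y-Tt\|^2=N^2+\|w_\perp\|^2$. The valley is the subspace $\mathcal V=\{x:y=Tt\}$. On it, the loss will equal the convex quadratic
\[
\psi_\xi(x):=\frac{r^2}{2\mu_0}-\sigma_0\zeta+\mu_0\|z_\perp\|^2.
\]

We also need a term that sets the slope across the valley. Fix a smooth compactly supported $\chi:\R\to\R$ with $\chi(0)=0$, $\chi'(0)=\cot\theta$ and $|\chi''|\le1/2$. The last property is obtained by replacing $\chi$ with $j\chi(\cdot/j)$ for large $j$. Set
\[
\Phi(a,r):=r^2\chi(a/r)\quad(r\ne0),\qquad\Phi(a,0):=0.
\]
This function is homogeneous of degree two. It is smooth away from the origin, because it vanishes near every point $(a,0)$ with $a\ne0$. It is therefore continuously differentiable on $\R^2$, with a Lipschitz gradient. Writing subscripts for partial derivatives, we have
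\begin{equation}\label{eq:Phi}
|\Phi|\le Cr^2,\qquad|\Phi_r|\le C|r|,\qquad|\Phi_{aa}|\le\tfrac12,\qquad|\Phi_{ar}|,|\Phi_{rr}|\le C,
\end{equation}
where the bounds on second derivatives hold away from the origin. Also, $\Phi(0,r)=\Phi_r(0,r)=0$ and $\Phi_a(0,r)=r\cot\theta$.

For $L>0$, define
\begin{equation}\label{eq:hard}
f^L_\xi(x):=\psi_\xi(x)+\frac L2\|y-Tt\|^2+\frac1L\Phi(LN,r).
\end{equation}

\begin{lemma}\label{lem:class}
There are $m_0$ and $L_0$ such that, for all $m\ge m_0$, $L\ge L_0$ and $u$, the problem \eqref{eq:hard} belongs to $\mathcal P(\mu,\delta,\sigma)$. Its solution is $x_*=(Rt,0)$.
\end{lemma}

\begin{proof}
\emph{Convexity.} Let $G(N,r)=r^2/(2\mu_0)+LN^2/2+\Phi(LN,r)/L$. By \eqref{eq:Phi}, away from the origin its Hessian form in a direction $(e_1,e_2)$ is at least
\[
\frac L2e_1^2-2C|e_1e_2|+\Big(\frac1{\mu_0}-\frac CL\Big)e_2^2\ge\frac L4e_1^2+\Big(\frac1{\mu_0}-\frac{C+4C^2}L\Big)e_2^2.
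\]
For large $L$ this is at least $\mu e_1^2+(\mu/\mu_0^2)e_2^2$. A continuous function on $\R^2$ whose Hessian is positive semidefinite away from one point is convex. It follows that
\[
f^L_\xi-\frac\mu{\mu_0}\psi_\xi-\frac\mu2\|y-Tt\|^2
\]
is convex, and hence so is $f_\xi^L$.

Since $\E\zeta=0$ and $\E\zeta^2=\|z\|^2/m$, we have
\[
\E\psi_\xi(x)=\frac{\mu_0}2(T-R)^2+\Big(\frac{\delta_0^2}{2\mu_0m}+\mu_0\Big(1-\frac1m\Big)\Big)\|z\|^2.
\]
For $m\ge2$ this is $\mu_0$-strongly convex in $(T,z)$. Thus $\E f^L_\xi$ is $\mu$-strongly convex.

\emph{The solution.} At $x_*=(Rt,0)$ we have $N=r=0$, so $\nabla f^L_\xi(x_*)=(0,0,-\sigma_0\xi)$. This vector has mean zero and norm $\sigma_0\le\sigma$.

\emph{Star similarity.} We must bound the variance of $\nabla f^L_\xi(x)-\nabla f^L_\xi(x_*)$. In the coordinates $(y,z)$, this vector equals a deterministic vector plus
\[
\big(0,\ \delta_0(T-R)\xi\big)+\zeta\Big(\delta_0t,\ \Big(\frac{\delta_0^2}{\mu_0}-2\mu_0\Big)\xi\Big)+\Phi_a(LN,r)\,(n,0)+\frac{\Phi_r(LN,r)}L(\mu_0t,\ \delta_0\xi).
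\]
We bound the standard deviation of each of the four terms. The first has norm at most $\delta_0\|x-x_*\|$. The second has root mean square norm at most $C'\|z\|/\sqrt m$. The third is a $C\delta_0$-Lipschitz function of $\zeta$, so its standard deviation is at most $C\delta_0\|z\|/\sqrt m$. The fourth has norm at most $C'\|x-x_*\|/L$ by \eqref{eq:Phi}. After enlarging $C'$, the total standard deviation is at most
\[
\Big(\delta_0+\frac{C'}{\sqrt m}+\frac{C'}L\Big)\|x-x_*\|.
\]
Since $\delta_0<\delta$, Assumption~\ref{as:sim} holds for large $m$ and $L$.
\end{proof}

\subsection{Uninformative Answers}

Consider a point $\hat x=(0,0,\hat z)$, and put $\hat\zeta=\ip\xi{\hat z}$ and $\hat r=\delta_0\hat\zeta-\mu_0R$. At this point, the gradient of $f^L_\xi$ with respect to $y$ is $\hat r(t+n\cot\theta)=(\hat r/\sin\theta,0)$. Hence
\begin{equation}\label{eq:blind}
\nabla f^L_\xi(\hat x)=\Big(\frac{\hat r}{\sin\theta},\ 0,\ \Big(\frac{\delta_0\hat r}{\mu_0}-\sigma_0\Big)\xi+2\mu_0\hat z_\perp\Big).
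\end{equation}
The value is $f^L_\xi(\hat x)=\hat r^2/(2\mu_0)-\sigma_0\hat\zeta+\mu_0\|\hat z_\perp\|^2$. Neither the gradient nor the value depends on $u$ or $L$.

Given a query $(x,\gamma)$ and a sample $\xi$, the \emph{blind answer} is the point $\hat x=(0,0,\hat z)$ that attains
\[
\err(x):=\min_{\hat z}\|\hat x+\gamma\nabla f^L_\xi(\hat x)-x\|.
\]
The map $\hat z\mapsto\hat x+\gamma\nabla f^L_\xi(\hat x)$ is affine and injective. The blind answer therefore exists, is unique, and does not depend on $u$ or $L$.

We compare $\err(x)$ with the length of the exact step in the limit $L\to\infty$. Define
\[
p:=\operatorname*{argmin}_{x'\in\mathcal V}\Big\{\psi_\xi(x')+\frac1{2\gamma}\|x'-x\|^2\Big\},\qquad\disp(x):=\|x-p\|.
\]

\begin{lemma}\label{lem:limit}
For fixed $x,\gamma,\xi,u$, we have $\prox_{\gamma f^L_\xi}(x)\to p$ as $L\to\infty$.
\end{lemma}

\begin{proof}
Let $p_L=\prox_{\gamma f^L_\xi}(x)$. Since $f^L_\xi=\psi_\xi$ on $\mathcal V$, comparison with $p$ and \eqref{eq:Phi} give
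\[
\psi_\xi(p_L)-\frac{C\,r(p_L)^2}L+\frac L2\dist^2(p_L,\mathcal V)+\frac{\|p_L-x\|^2}{2\gamma}\le\psi_\xi(p)+\frac{\|p-x\|^2}{2\gamma}.
\]
For large $L$, the first two terms sum to at least $-\sigma_0\|p_L\|$. Thus $p_L$ is bounded and $\dist(p_L,\mathcal V)\to0$. Every limit point lies in $\mathcal V$ and attains the minimum that defines $p$, so it equals $p$.
\end{proof}

The thresholds come from the following computation for queries on the $s$-axis.

\begin{lemma}\label{lem:axis}
There are $\theta$ with $\tan^2\theta<\tau$, a number $\tau_1\in(0,\tau)$, and $\bar\gamma\in(0,\infty]$, such that
\[
\err(s,0,0)\le(1+\tau_1)\disp(s,0,0)
\]
for all $s\in\R$, all stepsizes $\gamma\le\bar\gamma$, and all $m,u,\xi$. In cases (a) and (b), $\bar\gamma=\infty$. In case (c) with $\sigma=0$, $\bar\gamma$ does not depend on $R$.
\end{lemma}

\begin{proof}
We omit the argument $(s,0,0)$. Let $T_p,\zeta_p,r_p$ be the values of $T,\zeta,r$ at $p$. The optimality conditions give $z_\perp=0$ at $p$, and
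\begin{equation}\label{eq:opt}
T_p=s\sin\theta-\gamma r_p,\qquad\zeta_p=\gamma\Big(\sigma_0-\frac{\delta_0r_p}{\mu_0}\Big),\qquad\disp^2=s^2\cos^2\theta+\gamma^2r_p^2+\zeta_p^2.
\end{equation}
Taking $\hat z=\hat\zeta\xi$ in \eqref{eq:blind} shows that, for every $\hat\zeta\in\R$,
\begin{equation}\label{eq:err}
\err^2\le\Big(\frac{\gamma\hat r}{\sin\theta}-s\Big)^2+\Big(\hat\zeta+\gamma\Big(\frac{\delta_0\hat r}{\mu_0}-\sigma_0\Big)\Big)^2,\qquad\hat r=\delta_0\hat\zeta-\mu_0R.
\end{equation}
If $\tan^2\theta=\rho$, then $1/\cos^2\theta+\rho^2/\sin^2\theta=(1+\rho)^2$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:CS}
\Big|s+\frac{\rho Z}{\sin\theta}\Big|\le(1+\rho)\sqrt{s^2\cos^2\theta+Z^2}\qquad\forall s,Z\in\R.
\end{equation}

\emph{Case (a).} Let $\rho=\mu_0R/\sigma<\tau$ and $\tan^2\theta=\rho$. Here $\zeta_p=\gamma\sigma$ and $\hat r=-\mu_0R$. The choice $\hat\zeta=\gamma\sigma$ makes the second term of \eqref{eq:err} vanish. By \eqref{eq:CS} with $Z=\gamma\sigma$,
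\[
\err\le\Big|s+\frac{\gamma\mu_0R}{\sin\theta}\Big|\le(1+\rho)\disp.
\]
We take $\tau_1=\rho$.

\emph{Case (b).} Let $J=\mu_0^2+\delta_0^2$ and $\tan^2\theta=\mu_0\delta_0/J$, which is smaller than $\mu_0/\delta_0<\tau$. Choose $\hat\zeta=\zeta_p+\mu_0T_p/\delta_0$, so that $\hat r=r_p$. By \eqref{eq:opt} and \eqref{eq:err},
\[
\err^2\le T_p^2\Big(\frac1{\sin^2\theta}+\frac{\mu_0^2}{\delta_0^2}\Big)=T_p^2\,\frac{J(\mu_0+\delta_0)}{\mu_0\delta_0^2}.
\]
Moreover, $\disp^2=s^2\cos^2\theta+\gamma^2r_p^2J/\mu_0^2$. The Cauchy--Schwarz inequality gives
\[
T_p^2=(s\sin\theta-\gamma r_p)^2\le\Big(\tan^2\theta+\frac{\mu_0^2}J\Big)\disp^2=\frac{\mu_0(\mu_0+\delta_0)}J\disp^2.
\]
Thus $\err\le(1+\mu_0/\delta_0)\disp$, and we take $\tau_1=\mu_0/\delta_0$.

\emph{Case (c).} Set
\[
S=\sigma+\delta_0R,\qquad\rho=\frac{\mu_0R}{\sqrt{\mu_0^2R^2+S^2}}<\min\{\tau,1\},\qquad D=\sqrt{s^2\cos^2\theta+\gamma^2\mu_0^2R^2+\gamma^2S^2},
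\]
and let $\tan^2\theta=\rho$. Choose $\hat\zeta=\gamma S$. By \eqref{eq:err}, by \eqref{eq:CS} with $Z=\gamma\sqrt{\mu_0^2R^2+S^2}$, and by $\gamma S\le D$,
\[
\err\le\Big|s+\frac{\gamma\mu_0R}{\sin\theta}\Big|+\gamma^2S\Big(\frac{\delta_0}{\sin\theta}+\frac{\delta_0^2}{\mu_0}\Big)\le(1+\rho+C_1\gamma)D.
\]
Since $\tan\theta\le1$, \eqref{eq:opt} gives $|T_p|\le2\disp$ and $|\zeta_p|\le\disp$. Hence
\[
|r_p+\mu_0R|=|\mu_0T_p+\delta_0\zeta_p|\le(2\mu_0+\delta_0)\disp.
\]
We also have $\zeta_p-\gamma S=-\gamma\delta_0(r_p+\mu_0R)/\mu_0$. By the triangle inequality in $\R^3$,
\[
D\le\disp+\gamma|r_p+\mu_0R|+|\zeta_p-\gamma S|\le(1+C_2\gamma)\disp.
\]
Take $\tau_1=(\rho+\tau)/2$, and choose $\bar\gamma$ so that $(1+\rho+C_1\bar\gamma)(1+C_2\bar\gamma)\le1+\tau_1$. If $\sigma=0$, then $\rho$ and $\theta$ do not depend on $R$, and neither does $\bar\gamma$.
\end{proof}

Next we extend the comparison to all queries that are nearly orthogonal to $u$ and $\xi$. The allowed correlation must not depend on the stepsize, since the algorithm may choose arbitrarily small stepsizes.

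\begin{lemma}\label{lem:typical}
Fix $\tau_2\in(\tau_1,\tau)$. For every sufficiently small $\varepsilon>0$, with a threshold independent of $m$ and $\gamma$, the following holds. If $\gamma\le\bar\gamma$, $|\ip uw|\le\varepsilon\|w\|$ and $|\ip\xi z|\le\varepsilon\|z\|$, then
\[
\err(x)\le(1+\tau_2)\disp(x).
\]
\end{lemma}

\begin{proof}
Let $x^\circ=(s,w_\perp,z_\perp)$ and $\kappa=2\gamma\mu_0/(1+2\gamma\mu_0)$. In both minimization problems, the components $w_\perp$ and $z_\perp$ separate from the others. Hence
\begin{align*}
\err(x^\circ)^2&=\err(s,0,0)^2+\|w_\perp\|^2,\\
\disp(x^\circ)^2&=\disp(s,0,0)^2+\|w_\perp\|^2+\kappa^2\|z_\perp\|^2.
\end{align*}
Lemma~\ref{lem:axis} gives $\err(x^\circ)\le(1+\tau_1)\disp(x^\circ)$.

Both $\err$ and $\disp$ are $1$-Lipschitz in the query. Indeed, the first is the distance to an affine set, and the second is the norm of the identity minus a prox.

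In addition, shifting $z$ by $\zeta\xi$ changes each of them by at most $C\gamma|\zeta|$. For $\err$, shift $\hat z$ by the same vector and use \eqref{eq:blind}. For $\disp$, use
\[
x-p=(y-Tt,0)+\gamma\nabla\psi_\xi(p),
\]
where $p$ is nonexpansive in $x$ and $\nabla\psi_\xi$ is $C$-Lipschitz. Note that $\min\{1,C\gamma\}\le C'\kappa$.

For $\varepsilon\le1/2$, the hypotheses imply $|\ip uw|\le2\varepsilon\|w_\perp\|$ and $|\zeta|\le2\varepsilon\|z_\perp\|$. Passing from $x^\circ$ to $x$ therefore changes $\err$ and $\disp$ by at most
\[
|\ip uw|+C'\kappa|\zeta|\le\varepsilon'\disp(x^\circ),\qquad\varepsilon':=2(1+C')\varepsilon.
\]
So $\err(x)\le(1+\tau_1+\varepsilon')\disp(x^\circ)$ and $\disp(x)\ge(1-\varepsilon')\disp(x^\circ)$. The claim follows for small $\varepsilon$.
\end{proof}

\subsection{Completion of the Proof}

Since $\tan^2\theta<\tau$, we have $\cos^2\theta>1/\sqrt c$. Choose $\varepsilon$ so small that Lemma~\ref{lem:typical} applies and $(1-\varepsilon^2)\cos^2\theta\ge1/\sqrt c$. Let $m\ge m_0$ and fix an algorithm.

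Run the algorithm with the blind answer at every call, and call this the \emph{blind run}. It does not depend on $u$ or $L$. Write $(s_k,w_k,z_k)$ for its queries, $1\le k\le K$, and use the index $K+1$ for its output. Let $\mathcal G_u$ be the event that
\[
|\ip u{w_k}|\le\varepsilon\|w_k\|\quad(k\le K+1),\qquad|\ip{\xi_k}{z_k}|\le\varepsilon\|z_k\|\quad(k\le K).
\]
Each $\xi_k$ is independent of $z_k$. Applying Lemma~\ref{lem:cap} to these $2K+1$ conditions and averaging over a uniform $u$, we find a fixed $u$ with
\[
\Pr(\mathcal G_u)\ge1-(4K+2)e^{-m\varepsilon^2/2}.
\]

On $\mathcal G_u$, every query satisfies $\err\le(1+\tau_2)\disp$, where $1+\tau_2<\sqrt c$. By Lemma~\ref{lem:limit}, all $K$ blind answers are then admissible for $f^L_\xi$ once $L$ is large enough, where the required size depends on the outcome. This includes queries with $\disp=0$, for which $\err=0$. By Fatou's lemma, there is a deterministic $L\ge L_0$ such that, with probability at least $1-(4K+3)e^{-m\varepsilon^2/2}$, the event $\mathcal G_u$ occurs and all blind answers are admissible.

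Take the problem \eqref{eq:hard} with this $u$ and $L$. By Lemma~\ref{lem:class}, it belongs to $\mathcal P(\mu,\delta,\sigma)$ and $\|x_0-x_*\|=R$. Let the oracle return the blind answer when it is admissible, and the exact prox otherwise. On the event just described, induction on the calls shows that the true run coincides with the blind run driven by the same randomness. The $w$-component of $x_*$ is $uR\cos\theta$, so Lemma~\ref{lem:cap} gives
\[
\|\xout-x_*\|^2\ge\|w_{K+1}-uR\cos\theta\|^2\ge(1-\varepsilon^2)R^2\cos^2\theta\ge\frac{R^2}{\sqrt c}.
\]
This proves the theorem.\qed

\section{Proof of Theorem \ref{thm:floor}}

Suppose that Theorem~\ref{thm:low} applies with radius $R$ and stepsize bound $\bar\gamma$. Letting $m\to\infty$ for each fixed $K$ gives
\begin{equation}\label{eq:floorlow}
\cE(\bar\gamma)\ge\frac{R^2}{1+\tau}.
\end{equation}

(i) The claim is trivial if $\tau\sigma=0$. Otherwise, apply \eqref{eq:floorlow} in case (a) and let $R\uparrow\tau\sigma/\mu$.

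(ii) Run SPPM-mix and output the average of its iterates. By Jensen's inequality and \eqref{eq:avg}, whose right side does not depend on the dimension,
\[
\cE(\bar\gamma)\le\Big(1+\frac{\gamma\mu}{1-q}\Big)\bar R^2
\]
for all parameters allowed by Theorem~\ref{thm:up} with $\gamma\le\bar\gamma$. Taking the limits in \eqref{eq:limit}, in the same order, gives $\cE(\bar\gamma)\le R_c^2$.

For the lower bound, we may assume $R_c>0$. Condition (c) is equivalent to $\mu R\sqrt{1-\tau^2}<\tau(\sigma+\delta R)$, that is, to $R<R_c$. For each such $R$, \eqref{eq:floorlow} holds with some $\bar\gamma>0$. Hence $\cE(0^+)\ge R_c^2/(1+\tau)$.

(iii) We use problems with zero variance at the solution, which belong to $\mathcal P(\mu,\delta,\sigma)$ for every $\sigma$. If $\tau>\omega$, case (c) with $\sigma=0$ applies to every $R$ with the same $\bar\gamma$. If $\tau>\mu/\delta$, case (b) applies to every $R$ with $\bar\gamma=\infty$. In both cases, let $R\to\infty$ in \eqref{eq:floorlow}.

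(iv) This follows from Theorem~\ref{thm:large}.

The final assertions follow from (i) and (ii), because $R_c=0$ for $c\le1$ and $R_c\sim\tau\sigma/\mu$ as $c\downarrow1$.\qed

\end{document}
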